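# Fragility of an Atypical Index in the Complex Ginibre Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index $N_R$ of a random matrix, its number of eigenvalues of modulus greater than $R$, counts the unstable directions of a randomly coupled network. We condition an $N\times N$ complex Ginibre matrix $J$ on $N_R=\lfloor pN\rfloor$, with $0<R<1$ and $p\ne p^*=1-R^2$ fixed, and ask how robust this index is. In this Letter, we prove that the smallest perturbation changing it has norm $\exp(-(\kappa+o(1))\sqrt N)$, where $\kappa=\sqrt\pi\,|p-p^*|/(4R)$. The transition is discontinuous: for any $0\le b<\kappa$, adding $e^{-b\sqrt N}$ to a single entry moves $N_R/N$ to the midpoint $(p+p^*)/2$ as $N\to\infty$. For $p=0$, we also determine the transient of the stable linear system $x\mapsto Jx/R$. It amplifies by $\exp((\kappa+o(1))\sqrt N)$, saturates at time $(1-R^2)N/2$, and relaxes on the time scale $N^{5/2}$.

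---

Since May's work on ecosystems [1], the stability of large disordered networks has been read from the spectra of random matrices. A standard example is the neural network
$$\mathbf x(t+1)=S(\sigma J\mathbf x(t)),\tag{1}$$
where $J$ is random and $S$ is a sigmoid with $S(0)=0$ and $S'(0)=1$. The number of unstable directions at the origin is the index $N_R(J)$, with $R=1/\sigma$.

Allez, Touboul and Wainrib [2] computed the large deviations of this index for Ginibre matrices. They found that forcing $N_R/N$ to a value $p$ other than $p^*=1-R^2$ condenses a fraction $|p-p^*|$ of the eigenvalues on the circle $|z|=R$, and they interpreted these eigenvalues as neutral directions of (1). The couplings of a network, however, are never fixed exactly. How precisely must they be held to keep an atypical index, and what does the index become otherwise?

For the Hermitian index problem [3], interlacing shows that a rank-one perturbation changes the index by at most one. In the unconditioned Ginibre ensemble, bulk eigenvalues have condition numbers of order $\sqrt N$ [4,5]. The conditioned ensemble turns out to be far more sensitive than either.

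Let $J$ have independent centered complex Gaussian entries of variance $1/N$. Its eigenvalues have joint density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_j e^{-N|\lambda_j|^2}.\tag{2}$$
Throughout, we fix $0<R<1$ and $p\in[0,1]\setminus\{p^*\}$. All results concern the law $\mathbb P$ of $J$ conditioned on $N_R=\lfloor pN\rfloor$. Limits are in probability unless stated otherwise, and $\|\cdot\|$ is the operator norm. Set
$$m=|p-p^*|,\qquad \kappa=\frac{\sqrt\pi\,m}{4R},\qquad y(z)=R\sqrt N\ln\frac{|z|}{R},\qquad r_y=Re^{y/(R\sqrt N)}.$$
Thus $y$ measures the distance to the circle in units of $N^{-1/2}$. Let $\Gamma_a$ be a sum of $a$ independent standard exponential variables, and define
$$L_a(y)=\frac m{2R}\Big(\mathbb E\sqrt{y^2+\Gamma_a}-|y|\Big),\qquad 
\ell_a=L_a-L_{a-1}=\frac m{4R}\,\mathbb E\,(y^2+\Gamma_a)^{-1/2}.\tag{3}$$
The last equality is an integration by parts. In particular, $\ell(y):=\ell_1(y)=\kappa\,e^{y^2}\operatorname{erfc}|y|$.

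Our main result answers both questions.

**Theorem 1.** *Let $d_R(J)=\inf\{\|E\|:N_R(J+E)\ne N_R(J)\}$. Then*
$$N^{-1/2}\ln d_R(J)\to-\kappa.\tag{4}$$
*Let $\varepsilon=\varepsilon_N$ be deterministic, with $|\varepsilon|\le1$ and $N^{-1/2}\ln|\varepsilon|\to-b$. Suppose that either*

*(i) $E=\varepsilon uv^*$, with deterministic unit vectors $u,v$, and $0\le b<\kappa$; or*

*(ii) $E=\varepsilon W$, with $W$ an independent unconditioned complex Ginibre matrix, and $0<b<\kappa$.*

*Then*
$$\frac{N_R(J+E)}N\to\frac{p+p^*}2.\tag{5}$$
*In case (i), more generally, for every $y$ such that $\ell(y)>b$,*
$$\frac{N_{r_y}(J+E)}N\to\frac{p+p^*}2-2R\,y\,\ell(y).\tag{6}$$

So for $b>\kappa$ no perturbation of norm $e^{-b\sqrt N}$ changes the index, while for $0\le b<\kappa$ a single entry sends half of the condensate across the circle.

The second result concerns a network conditioned to be stable. Let $\rho$ be the spectral radius of $J$, and put
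$$\Phi(\tau)=\inf_{y\ge0}\Big[\frac{\tau y}R+\ell(y)\Big].$$
On $[0,\infty)$ the function $\ell$ is convex, with $\ell'(0^+)=-m/(2R)$ and $\ell(y)\sim m/(4Ry)$ at infinity. Hence $\Phi$ is continuous and nondecreasing, $\Phi(\tau)\sim\sqrt{m\tau}/R$ at $0$, and $\Phi(\tau)=\kappa$ exactly when $\tau\ge m/2$.

**Theorem 2.** *Let $p=0$, so that $m=1-R^2$. For any deterministic integers $0\le t=t_N\le N^3$,*
$$\ln\|J^t\|=t\ln\rho+\sqrt N\,\big(\Phi(t/N)+o(1)\big).\tag{7}$$
*The same holds for $\|J^tx\|$, for any deterministic unit vector $x$.*

Seo [6, Theorem 2.2] proved that, for $p=0$, the variable $m^2N^2(1-\rho/R)$ converges in law to a standard exponential variable $\zeta$. At time $t=\lfloor sN^{5/2}\rfloor$, with $s>0$ fixed, $N^{-1/2}\ln\|(J/R)^t\|$ therefore converges in law to $\kappa-s\zeta/m^2$.

Both theorems rest on a description of the pseudospectrum near the circle. Write $G(z)=(z-J)^{-1}$, let $s_1(z)\ge s_2(z)\ge\cdots$ be its singular values, and let $\operatorname{dist}(z)$ be the distance from $z$ to the spectrum. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-N^c}$ for some $c>0$ and all large $N$.

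**Theorem 3.** *Fix an integer $a\ge1$ and $Y>0$. Uniformly in deterministic $z$ with $|y(z)|\le Y$, w.o.p.*
$$\ln s_a(z)=\sqrt N\,\ell_a(y(z))+O(N^{1/3}).\tag{8}$$
*Moreover, w.o.p., simultaneously for all $z$ with $|y(z)|\le Y$ and $\operatorname{dist}(z)\ge N^{-10}$,*
$$\ln\|G(z)\|\le\sqrt N\,\ell(y(z))+CN^{1/3}.\tag{9}$$

The midpoint in (5) can be read from (3). The corner of $\ell$ at $y=0$ cancels the corner of the logarithmic potential of the condensate, and what remains is even and differentiable at $0$.

We now give the proofs, beginning with Theorem 3. Constants $C,c$ may change from line to line and depend on the fixed parameters, but not on $N$ or $z$.

We use the Schur form $J=UTU^*$ [7, Chapter 6], with the diagonal $\lambda_1,\dots,\lambda_N$ of $T$ listed by decreasing modulus. The matrix $U$ is Haar unitary, and the $T_{ij}$, $i<j$, are independent complex Gaussians of variance $1/N$. The matrix $U$, these entries and the spectrum are independent. Conditioning or reweighting by a function of the spectrum preserves this structure.

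The first step is to locate the eigenvalues. Put $k=\lfloor pN\rfloor$. If $0<k<N$, let $\mathbb Q$ be the Ginibre law reweighted by $q^{N_R}$, with $q>0$ chosen so that $N_R$ has mean $k$. If $k\in\{0,N\}$, let $\mathbb Q=\mathbb P$, which corresponds to $q=0$ or $q=\infty$.

Under $\mathbb Q$, the Gaussian weight in (2) is replaced by another radial weight $\omega$. Let $\varphi_j\propto\lambda^{j-1}\sqrt\omega$, $1\le j\le N$, be the orthonormal monomials, and let $\nu_j=|\varphi_j|^2d^2\lambda$. For $g\ge0$, Andréief's identity and Hadamard's inequality give
$$\mathbb E_{\mathbb Q}\prod_jg(\lambda_j)=\det\Big(\int g\,\varphi_i\overline{\varphi_j}\,d^2\lambda\Big)\le\prod_j\int g\,d\nu_j.\tag{10}$$
Equality holds for radial $g$. As in Kostlan's theorem [8], the set of moduli is therefore that of independent samples from $\nu_1,\dots,\nu_N$.

In particular, $N_R$ is a sum of independent Bernoulli variables. When such a sum has an integer mean, that mean is a most likely value [9]. Thus $\mathbb Q(N_R=k)\ge1/(N+1)$ and $\mathbb P\le(N+1)\mathbb Q$. It suffices to prove w.o.p. statements under $\mathbb Q$.

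We claim that w.o.p.
$$\begin{aligned}
\#\{j:|y(\lambda_j)|\le N^{-1/5}\}&=mN+O(N^{3/4}),\\
\#\{j:y(\lambda_j)\ge N^{1/5}\}&=\min(p,p^*)N+O(N^{3/4}),\\
\#\{j:N^{-1/5}<|y(\lambda_j)|<N^{1/5}\}&=O(N^{3/4}).
\end{aligned}\tag{11}$$
Under $\nu_j$, the variable $x_j=N|\lambda|^2$ has density proportional to $x^{j-1}e^{-x}$ on each side of $NR^2$. Discard the $O(N^{3/4})$ indices with $|j-NR^2|\le N^{3/4}$. Call a remaining index *displaced* if $x_j$ and $j$ lie on opposite sides of $NR^2$.

Given that $j$ is not displaced, Chernoff's bound yields $|x_j-NR^2|\ge N^{3/4}/2$ w.o.p., so $|y|\ge N^{1/5}$. Given that $j$ is displaced, the logarithm of the density decreases away from $NR^2$ at rate $|(j-1)/x-1|\ge cN^{-1/4}$. Then $|x_j-NR^2|\le N^{7/25}$ w.o.p., so $|y|\le N^{-1/5}$.

It remains to count the displaced indices. The mean of $N_R$ increases with $q$ and equals $p^*N+o(N)$ at $q=1$. If $p<p^*$, then $q\le1$ for large $N$, and w.o.p. no index below $NR^2$ is displaced. If $p>p^*$, the same holds for the indices above $NR^2$. Hoeffding's inequality gives $N_R=pN+O(N^{3/4})$ w.o.p., and (11) follows in both cases.

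We also need some crude bounds. For each $z$ with $|y(z)|\le Y$, w.o.p.
$$\rho\le2,\qquad\|J\|\le N,\qquad\operatorname{dist}(z)\ge e^{-N^{1/4}}.\tag{12}$$
The first holds because $(j-1)/x-1\le-1/2$ for $x\ge2N$. The second follows from the Schur form, and the third from rotation invariance.

Further, $(j-1)/x-1$ is bounded for $|x-NR^2|\le1$, so the density of $x_j$ is bounded there, whatever $q$ is. Consequently
$$\mathbb P\Big(\min_j\big||\lambda_j|-R\big|\le N^{-10}\Big)\le(N+1)\cdot N\cdot CN^{-9}\to0.\tag{13}$$

The second step is to evaluate the product
$$X_a(z)=\prod_{j=1}^N\Big(1+\frac{\gamma_j}{N|z-\lambda_j|^2}\Big),$$
where the $\gamma_j$ are independent copies of $\Gamma_a$, independent of the spectrum. Let $y=y(z)$ be bounded. Put $F=\ln(1+\gamma/(N|z-\lambda|^2))$ and $d_\pm=\big||z|\pm|\lambda|\big|$. The average of $F$ over $\arg\lambda$ is
$$\overline F=2\ln\frac{\sqrt{d_-^2+\gamma/N}+\sqrt{d_+^2+\gamma/N}}{d_-+d_+}
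=\frac{\sqrt{d_-^2+\gamma/N}-d_-}{\max(|z|,|\lambda|)}+O(\gamma/N).$$
Hence $\sqrt N\,\mathbb E_\gamma\overline F$ is bounded uniformly in $\lambda$. It equals $2L_a(y)/m+O(N^{-1/5})$ when $|y(\lambda)|\le N^{-1/5}$, and it is $O(N^{-1/5})$ when $|y(\lambda)|\ge N^{1/5}$. By (11),
$$\sum_j\int\mathbb E_\gamma F\,d\nu_j=2\sqrt N\,L_a(y)+O(N^{3/10}).$$

For $|\theta|\le1/4$ we have $e^{\theta F}\le1+\theta F+\theta^2F^2e^{F/4}$. Since $|z-\lambda|\ge c|\arg(\lambda/z)|$, the angular average of $F^2e^{F/4}$ is at most
$$C\sqrt{\gamma/N}\int_0^\infty(1+x^{-2})^{1/4}\ln^2(1+x^{-2})\,dx=O\big(\sqrt{\gamma/N}\big).$$
Applying (10) to $g=\mathbb E_\gamma e^{\theta F}$ gives
$$\ln\mathbb E_{\mathbb Q}X_a(z)^\theta\le2\theta\sqrt N\,L_a(y)+CN^{1/20},\qquad\theta=\pm N^{-1/4}.\tag{14}$$
Because $|\theta|N^{1/3}=N^{1/12}\gg N^{1/20}$, Markov's inequality shows that w.o.p.
$$\big|\ln X_a(z)-2\sqrt N\,L_a(y)\big|\le N^{1/3}.\tag{15}$$

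The third step relates $X_a$ to the resolvent. It extends to several rows the recursion behind [5, Theorem 2.2] and [10, Lemma 11]. For $I\subset\{1,\dots,N\}$, let $V_I(z)$ be the Gram determinant of the rows of $M=(z-T)^{-1}$ indexed by $I$. Given the spectrum,
$$V_I(z)\overset{d}{=}\prod_{j\in I}\frac1{|z-\lambda_j|^2}\prod_{j\notin I}\Big(1+\frac{\gamma_j'}{N|z-\lambda_j|^2}\Big),\tag{16}$$
where the $\gamma_j'\overset d=\Gamma_{a_j}$ are independent and $a_j=\#\{i\in I:i<j\}$.

To prove (16), reveal the columns of $T$ in order. Let $Z$ be the submatrix of $M$ with rows $i\in I$, $i<j$, and columns $1,\dots,j-1$. It has rank $a_j$ and depends only on the first $j-1$ columns of $T$. Step $j$ appends to it the column $Z\mathbf t/(z-\lambda_j)$, where $\mathbf t=(T_{ij})_{i<j}$.

If $j\in I$, the row $(0,\dots,0,1/(z-\lambda_j))$ is also appended, and the Gram determinant is multiplied by $|z-\lambda_j|^{-2}$. Otherwise it is multiplied by $1+\|\Pi\mathbf t\|^2/|z-\lambda_j|^2$, where $\Pi=Z^*(ZZ^*)^{-1}Z$ is a projection of rank $a_j$. Given the past, $N\|\Pi\mathbf t\|^2$ has the law of $\Gamma_{a_j}$. This proves (16).

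The sum $\sum_{|I|=a}V_I$ is the $a$-th elementary symmetric function of the $s_i^2$. It therefore lies between $(s_1\cdots s_a)^2$ and $N^a(s_1\cdots s_a)^2$. By (16), each term can be coupled with $X_a$ so that $V_I\le\operatorname{dist}(z)^{-2a}X_a$, while
$$V_{\{1,\dots,a\}}\overset d=X_a\Big/\prod_{j\le a}\big(|z-\lambda_j|^2+\gamma_j/N\big).$$
Together with (12) and (15), this shows that w.o.p.
$$\tfrac12\ln V_{\{1,\dots,a\}}\quad\text{and}\quad\ln(s_1\cdots s_a)\quad\text{both equal}\quad\sqrt N\,L_a(y)+O(N^{1/3}).\tag{17}$$
Subtracting the estimates for $a$ and $a-1$ gives (8).

For (9), take $\theta=N^{-1/4}$ and set
$$\Psi(z)=\mathbf 1_{\{\operatorname{dist}(z)\ge N^{-10}/2\}}\,\|G(z)\|^{2\theta}e^{-2\theta\sqrt N\ell(y(z))}.$$
Since $\|G\|^{2\theta}\le\sum_iV_{\{i\}}^\theta$, equations (14) and (16) give $\mathbb E_{\mathbb Q}\Psi(z)\le e^{CN^{1/20}}$. So w.o.p. the integral of $\Psi$ over $\{|y(z)|\le Y+1\}$ is at most $e^{N^{1/12}}$. The function $\|G\|^{2\theta}$ is subharmonic off the spectrum, and $\ell$ is Lipschitz. The mean value inequality on a disc of radius $N^{-10}/2$ now yields (9). Theorem 3 is proved.

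We turn to Theorem 1. By (9) and (13), with probability tending to one,
$$\sup_{|z|=R}\|G(z)\|\le e^{\kappa\sqrt N+CN^{1/3}}.$$
If $\|E\|$ is smaller than the inverse of this bound, no matrix on the segment from $J$ to $J+E$ has an eigenvalue on the circle. This proves the lower bound in (4). The upper bound follows from (5), because $(p+p^*)/2\ne p$.

To prove (5) and (6), we first show that for fixed $y$ and each $z$ with $|z|=r_y$, w.o.p.
$$\ln|\det(1-EG(z))|=\sqrt N\,h(y)+o(\sqrt N),\tag{18}$$
with a deterministic error bound uniform in $\arg z$. Here $h=(\ell-b)_+$ in case (i), and $h=\sum_a(\ell_a-b)_+$ in case (ii). The sum has finitely many nonzero terms, since $\ell_a(y)\le\ell_a(0)\to0$.

We use the Carbery–Wright inequality [11]: a nonzero real polynomial $P$ of degree at most $d$ in independent Gaussian variables satisfies
$$\operatorname{Prob}\big(|P|\le\eta\,\mathbb E|P|\big)\le Cd\,\eta^{1/d},\tag{19}$$
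with $C$ absolute.

In case (i), the determinant is $1-\varepsilon v^*G(z)u$, and (8) gives the upper bound in (18). For the lower bound, condition on $T$. The vector $w=U^*u$ is uniform on the unit sphere. We can write $v^*U=\alpha w^*+\beta w'^*$, where $\alpha=v^*u$, $\beta=\sqrt{1-|\alpha|^2}$, and $w'$ is a uniform unit vector orthogonal to $w$. The determinant is then $Z_1-Z_2$, with
$$Z_1=w^*(1-\varepsilon\alpha M)w,\qquad Z_2=\varepsilon\beta\,w'^*Mw.$$
Let $M_0$ be the traceless part of $M$. Since $|\operatorname{tr}M|/N\le1/\operatorname{dist}(z)$, equations (8) and (12) give $\|M_0\|\ge\|M\|/2$ w.o.p. In terms of the Frobenius norm, the fourth moments of $w$ give
$$\mathbb E_w|Z_1|^2\ge\frac{\|1-\varepsilon\alpha M\|_F^2}{N(N+1)},\qquad
\mathbb E_w\|(1-ww^*)Mw\|^2=\frac{\|M_0\|_F^2}{N+1}.$$
Moreover,
$$\|1-\varepsilon\alpha M\|_F\ge\max\big(1-|\varepsilon\alpha|\|M\|,\ |\varepsilon\alpha|\|M_0\|\big)\ge\tfrac14\max\big(1,|\varepsilon\alpha|\|M\|\big).$$

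Both $|Z_1|^2$ and $\|(1-ww^*)Mw\|^2=\|w\|^2\|Mw\|^2-|w^*Mw|^2$ are homogeneous quartic polynomials on the sphere. Write $w$ as a normalized Gaussian vector and apply (19) to each. Then, given $w$, do the same for $|w'^*Mw|^2$ as a function of $w'$. We obtain w.o.p.
$$|Z_1|\ge e^{-N^{1/4}}\max(1,|\varepsilon\alpha|\|M\|),\qquad|Z_2|\ge e^{-N^{1/4}}|\varepsilon|\beta\|M\|.$$
Given $Z_1$ and $|Z_2|$, the phase of $Z_2$ is uniform. So w.o.p. $|Z_1-Z_2|\ge e^{-N^{1/4}}\max(|Z_1|,|Z_2|)$. As $\max(|\alpha|,\beta)\ge1/2$, this proves (18) in case (i).

In case (ii), fix $K$ with $\ell_{K+1}(0)<b/2$ and condition on $J$. The law of $W$ is invariant under left and right unitary multiplication, so we may replace $G(z)$ by $\operatorname{diag}(s_a)$. Divide column $a$ of $1-\varepsilon W\operatorname{diag}(s_a)$ by $\max(1,|\varepsilon|s_a)$. By (8), the product of the divisors is $\exp(\sqrt N h(y)+o(\sqrt N))$.

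After this division, w.o.p. the first $K$ columns have norm $O(1)$, and each later column is within $e^{-c\sqrt N}$ of the corresponding basis vector. By multilinearity and Hadamard's inequality, the determinant is $O(1)$ and differs by $O(e^{-c\sqrt N})$ from its leading $K\times K$ minor.

That minor is a multilinear polynomial of degree at most $K$ in the $W_{ij}$. Its monomial $\prod_{a:|\varepsilon|s_a\ge1}W_{aa}$ has a coefficient of modulus one, so its mean square is at least $N^{-K}$. By (19), its modulus exceeds $e^{-N^{1/4}}$ w.o.p. This completes the proof of (18).

Next let $h_N(y)$ be the average of $N^{-1/2}\ln|\det(1-EG(z))|$ over $|z|=r_y$. By Fubini's theorem and Markov's inequality, with probability tending to one, (18) fails only on a set of angles of measure at most $N^{-4}$. The eigenvalues of $J$ and $J+E$ have modulus at most $2N$ w.o.p. Hence $\ln|\det(z-J)|$ and $\ln|\det(z-J-E)|$ have $L^2$ norm $O(N\ln N)$ on the circle. By Cauchy–Schwarz the exceptional angles are negligible, and $h_N(y)\to h(y)$.

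Jensen's formula, applied to the two characteristic polynomials, reads
$$\int_0^y\frac{N_{r_x}(J+E)}N\,dx=\int_0^y\frac{N_{r_x}(J)}N\,dx-R\big(h_N(y)-h_N(0)\big).$$
By (11), the right-hand side converges to
$$H(y)=\frac{p+p^*}2\,y-\frac m2|y|-R\big(h(y)-h(0)\big).$$
The integrand on the left is monotone, so it is squeezed between difference quotients of its integral. Thus $N_{r_y}(J+E)/N\to H'(y)$ wherever $H$ is differentiable.

By (3), the function
$$\frac m2|y|+R\,\ell(y)=\frac m2\,\mathbb E\sqrt{y^2+\Gamma_1}$$
is differentiable everywhere, with derivative $2Ry\,\ell(y)$. This gives (6), and hence (5) in case (i). In case (ii), the additional terms satisfy $\ell_a(y)-\ell_a(0)=O(y^2)$, because $\mathbb E\,\Gamma_a^{-3/2}<\infty$ for $a\ge2$. They do not affect $H'(0)$, and Theorem 1 is proved.

We now prove Theorem 2, so $p=0$. Put $A=J/R$. Passing to subsequences, we may assume that $t/N\to\tau\in[0,\infty]$. By Seo's theorem, $0\le\ln(R/\rho)\le1/N$ with probability tending to one. In particular, $t\ln\rho$ and $t\ln R$ are interchangeable in (7) when $\tau<\infty$.

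Apply Cauchy's formula and (9) on the circles $|z|=r_y$, for fixed $y>0$, and $|z|=\rho+N^{-10}$. With probability tending to one, for all $n\ge0$,
$$\ln\|A^n\|\le\frac{ny}{R\sqrt N}+\sqrt N\,\ell(y)+CN^{1/3},\tag{20}$$
$$\|J^n\|\le(\rho+N^{-10})^n\,e^{\kappa\sqrt N+CN^{1/3}}.\tag{21}$$
These give the upper bound in (7). For $\tau=0$, the lower bound is $\|J^t\|\ge\rho^t$.

Consider next the plateau $m/2<\tau\le\infty$, where cancellations between eigenmodes must be excluded. Write
$$T=\begin{pmatrix}\lambda_1&\xi\\0&B\end{pmatrix},\qquad f(z)=\sum_{n<t}z^{t-1-n}\,\xi B^n.$$
The first row of $T^t$ is $(\lambda_1^t,f(\lambda_1))$, so $\|J^t\|\ge\|f(\lambda_1)\|$. We show that $f$ is large on nearly all of the circle $|z|=\rho$, and that $\lambda_1$ avoids the exceptions.

Set $\Delta=N^{2/5}$ and $\eta=\Delta/t$, so that $N^{-13/5}\le\eta\le CN^{-3/5}$. Since $\|\xi B^n\|\le N\|J^n\|$, equation (21) gives
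$$\|f(z)\|\le\rho^te^{\kappa\sqrt N+21\Delta}\qquad\text{for }|z|\le\rho e^{20\eta}.\tag{22}$$

By a union bound, (17) with $a=1$ holds simultaneously at all points of the lattice $N^{-10}(\mathbb Z+i\mathbb Z)$ with $|y|\le1$. Let $z_0$ be a lattice point with $\big||z_0|-\rho e^\eta\big|\le N^{-10}$. Then
$$z_0^{-t}f(z_0)=\xi(z_0-B)^{-1}-\sum_{n\ge t}z_0^{-n-1}\xi B^n.$$
By (21), the series has norm at most $\exp(\kappa\sqrt N-\Delta+CN^{1/3})$. For the first term, we have
$$1+\|\xi(z_0-B)^{-1}\|^2=|z_0-\lambda_1|^2\,V_{\{1\}}(z_0).$$
Here $|z_0-\lambda_1|\ge N^{-3}$ and $|y(z_0)|\le R\sqrt N(\eta+2/N)$. Since $\ell(y)\ge\kappa-m|y|/(2R)$, equation (17) gives
$$\|\xi(z_0-B)^{-1}\|\ge\exp\Big(\kappa\sqrt N-\frac{mN}{2t}\Delta-CN^{1/3}\Big).$$
As $\tau>m/2$, the first term dominates the series. Using $|z_0|^t=\rho^te^{\Delta+o(1)}$, we conclude that
$$\|f(z_0)\|\ge\rho^te^{\kappa\sqrt N}.\tag{23}$$

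We now use Cartan's estimate [12, Lecture 11]. If $\phi$ is analytic on $|z-z_0|\le2er$, with $\phi(z_0)=1$ and $|\phi|\le e^D$, then for small $\delta>0$,
$$\ln|\phi(z)|\ge-D\ln(15e^3/\delta)$$
on $|z-z_0|\le r$, outside discs whose radii sum to at most $\delta r$.

By (22) and (23), this applies to $\phi(z)=f(z)f(z_0)^*/\|f(z_0)\|^2$, with $r=3\rho\eta$, $D=21\Delta$ and $\delta=N^{-3}$. The circle $|z|=\rho$ is covered by $O(1/\eta)$ such discs of radius $r$. With probability tending to one, the set
$$\mathcal B=\big\{\vartheta\in[0,2\pi):\ \|f(\rho e^{i\vartheta})\|<\rho^te^{\kappa\sqrt N-N^{9/20}}\big\}$$
therefore has measure $O(N^{-3})$.

The set $\mathcal B$ depends only on $(\rho,\xi,B)$. Given these, (2) shows that $\arg\lambda_1$ has density proportional to $\prod_{j\ge2}|\rho e^{i\vartheta}-\lambda_j|^2$. This is the squared modulus of a polynomial of degree $N-1$ in $e^{i\vartheta}$. By Cauchy–Schwarz and Parseval, the density is at most $N/(2\pi)$. Hence
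$$\mathbb P(\arg\lambda_1\in\mathcal B)\le\mathbb P(|\mathcal B|>N^{-2})+1/N\to0,$$
and (7) holds on the plateau.

It remains to treat $0<\tau\le m/2$. Fix a small $\delta>0$. We claim that, with probability tending to one, some $n\in[t,t+\delta N]$ satisfies
$$\ln\|A^n\|\ge\sqrt N\,(\Phi(\tau)-o(1)).\tag{24}$$
For $\tau=m/2$, apply the plateau result to $n=t+\lfloor\delta N\rfloor$.

For $\tau<m/2$, put $\tau'=\tau+\delta/2<m/2$ and choose $y>0$ with $\ell'(y)=-\tau'/R$. Consider $G(r_y)=\sum_nr_y^{-n-1}J^n$. Bound the terms with $n/N\ge\tau'+\delta/4$ by (20) at $y-x$, and those with $n/N\le\tau'-\delta/4$ by (20) at $y+x$, for a small fixed $x>0$. Their total norm is at most
$$\exp\Big(\sqrt N\Big[\ell(y)-\frac{x\delta}{4R}+O(x^2)\Big]+CN^{1/3}\Big),$$
which by (8) is negligible compared with $\|G(r_y)\|$. Some remaining term must then satisfy
$$\ln\|A^n\|\ge\frac{ny}{R\sqrt N}+\sqrt N\,\ell(y)-CN^{1/3}.$$
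Since $n\ge\tau N$, this proves (24).

Finally, $\|A^t\|\ge\|A^n\|/\|A^{n-t}\|$, and (20) gives $\ln\|A^{n-t}\|\le\sqrt N(\Phi(\delta)+o(1))$. Letting $\delta\to0$ proves (7). For a deterministic unit vector $x$, the vector $U^*x$ is uniform and independent of $T$. So $\|J^tx\|\ge\|J^t\|/N$ with probability $1-O(1/N)$, which completes the proof of Theorem 2.

The eigenvalues of constrained Ginibre ensembles have been studied in detail, through their equilibrium measures [2,13], their local correlations at the wall [6] and their counting statistics [14]. The closest work on sensitivity is that of Dubach, Fares and Thomas [10], who condition on a single outlier and show that its condition number converges to a constant. Bouali [15] computes how a rank-one mean changes the probability of confinement to a half-plane. There the matrix is perturbed before it is conditioned, whereas here it is perturbed afterwards.

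Gaussian triangular matrices with a prescribed diagonal distribution also define the DT-operators of Dykema and Haagerup [16], which describe the limit $N\to\infty$ at fixed $t$. The passage from small singular values to perturbed determinants is familiar from work on Toeplitz matrices [17], and the link between resolvents and transients is classical [18]. To our knowledge, the threshold (4), the jump (5) and the profiles (6)–(8) are new.

Our proofs are restricted to the complex ensemble, since they use (10) and the complex Schur form. We do not treat real matrices or the nonlinear dynamics of (1).

At the linear level, the results show that the condensed directions are neutral only in the spectral sense. A complex network with $\sigma>1$, conditioned to be stable, amplifies a fixed input by $\exp((\kappa+o(1))\sqrt N)$, with $\kappa=\sqrt\pi(\sigma-\sigma^{-1})/4$. An error $e^{-b\sqrt N}$ in one coupling, with $0\le b<\kappa$, gives it $(1-\sigma^{-2})N/2+o(N)$ unstable directions, half as many as it would have had without conditioning.

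---

[1] R. M. May, Nature **238**, 413 (1972).

[2] R. Allez, J. Touboul and G. Wainrib, *Index distribution of the Ginibre ensemble*, arXiv:1310.5039.

[3] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Phys. Rev. Lett. **103**, 220603 (2009).

[4] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).

[5] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[6] S.-M. Seo, *Edge behavior of two-dimensional Coulomb gases near a hard wall*, arXiv:2010.08818.

[7] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes* (AMS, 2009).

[8] E. Kostlan, Linear Algebra Appl. **162–164**, 385 (1992).

[9] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

[10] G. Dubach, A. Fares and L. Thomas, *On stability of outliers from the circular law*, arXiv:2606.16609.

[11] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

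[12] B. Ya. Levin, *Lectures on Entire Functions* (AMS, 1996).

[13] S. N. Armstrong, S. Serfaty and O. Zeitouni, Potential Anal. **41**, 945 (2014).

[14] Y. Ameur, C. Charlier, J. Cronvall and J. Lenells, *Disk counting statistics near hard edges of random normal matrices: the multi-component regime*, Adv. Math. (2024).

[15] M. Bouali, *Elliptic Ginibre ensembles under half-plane and index constraints*, arXiv:2612.41464.

[16] K. Dykema and U. Haagerup, *DT-operators and decomposability of Voiculescu's circular operator*, arXiv:math/0205077.

[17] A. Basak, E. Paquette and O. Zeitouni, *Regularization of non-normal matrices by Gaussian noise: the banded Toeplitz and twisted Toeplitz cases*, arXiv:1712.00042.

[18] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton University Press, 2005).
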